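\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\setlist{itemsep=2pt,topsep=4pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Cutoff Characterization\\ of Pivotal Claims in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When school priorities rest on unverified eligibility claims, only some of those claims can affect whom a school admits. The main result of Bansal, Ertemel, Kumar, and Pham (2026) characterizes them by three inequalities. We give a shorter proof, which selects one set of rivals between two nested sets and works whenever each applicant has at most two possible scores and no two applicants can tie. We then reprove their audit-order and incentive results. When all unresolved claims are valid, auditing in reported-priority order checks exactly the claims that every exact procedure must check at that school decision. When false claims receive baseline priority, one counting argument shows that no coalition can make all its members strictly better off by misreporting preferences and eligibility. The proofs use no earlier theorem.
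\end{abstract}

\section{Introduction}

Admissions authorities grant priority for facts such as residence or a sibling's enrollment, and confirming these facts takes effort. An authority that runs student-proposing deferred acceptance (DA) would like to confirm only those that matter. \citet{BEKP2026} formalize this problem. Applicants claim ordered eligibility tiers, a public order breaks ties, and a false claim drops its author to the lowest tier. A claim is \emph{pivotal} if its validity changes a school's choice for some resolution of the other claims.

Their main result, Proposition~3.3 of their paper, is a necessary and sufficient test for pivotality. Our main contribution is a simpler proof of the full test. The earlier proof, the only one we know, places every rival who can be placed there between the claimant's two possible positions. It then tunes how many of the remaining claims succeed, and it needs a separate count for each inequality in the converse. We observe that a single rival between the two positions is enough. What remains is to choose a set of prescribed size between two nested sets. This step treats resolved and unresolved rivals alike and never mentions tiers.

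The same description shortens the analysis of audit orders. If all unresolved claims are valid, the reported-priority rule checks exactly the claimants whose two scores straddle one fixed threshold, and no exact procedure can skip any of them. This replaces the exchange argument of \citet[Proposition~3.11]{BEKP2026} and removes its restriction to procedures that check only pivotal claims. Under the same validity assumption, the rule is also minimal over the whole run, among procedures that must reproduce the fully verified DA path.

Finally, their Theorem~5.5 states that truthful reporting of preferences and tiers is weakly dominant. They derive it from the stability, student-optimality, and strategy-proofness of DA, through a lemma on priority improvements. We prove it from the definition of DA, by counting the students held in one round. The argument also excludes joint deviations that strictly benefit every deviator.

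Section~\ref{sec:model} sets up the model. Section~\ref{sec:local} proves the characterization and the audit-order result. Section~\ref{sec:da} passes to DA, Section~\ref{sec:incentives} treats incentives, and Section~\ref{sec:discussion} concludes.

\subsection{Related literature}

The closest work is \citet{BEKP2026}. The model, the characterization, the verification procedure, and the view of pivotality as a cutoff crossing are all theirs. So are Proposition~\ref{prop:exact} and Corollary~\ref{cor:path} below, whose short proofs we include for completeness.

Describing an uncertain item by its lowest and highest possible values is standard in work on selection with queries \citep{Kahan1991,Feder2003,Gupta2011}. Our lower bound on checks is the familiar fact that a decision tree must read every variable to which the output is sensitive at the given input \citep{BuhrmanDeWolf2002}. In stable matching, \citet{Bampis2024} show that DA is query-optimal when the receiving side's preferences are learned by comparisons. Our queries concern the validity of claims.

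DA is due to \citet{GaleShapley1962}. Its incentive properties are due to \citet{DubinsFreedman1981} and \citet{Roth1982}, and its respect for priority improvements to \citet{BalinskiSonmez1999}. \citet{GHT2022} give another route to both properties through menus. Our incentive proof adapts the classical proof of the Blocking Lemma \citep{GaleSotomayor1985,Martinez2010}, from which we take the idea of following the students who gain up to a last event. Choosing the last rejection by the school obtained through the deviation avoids the usual two cases. We make no claim of priority for this variant.

\section{Model and Verification Environment}\label{sec:model}

There are finitely many students and schools. School $s$ has capacity $q_s\ge1$ and a strict public baseline order $\pi_s$. Each student has strict preferences over the schools and the outside option $\varnothing$, and cares only about her own assignment.

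\subsection{Claims and scores}

Student $i$ has a true tier $\theta_{is}\in\{0,\dots,K_s\}$ at school $s$. She submits a preference list and, for each school, a tier $c_{is}\in\{0,\dots,K_s\}$. A positive $c_{is}$ is a \emph{claim}, and it is \emph{valid} if $c_{is}=\theta_{is}$. A check reveals, without error, whether one claim is valid. The \emph{effective tier} $a_{is}$ equals $c_{is}$ if $c_{is}=\theta_{is}$, and equals $0$ otherwise.

Schools rank by effective tier and break ties by $\pi_s$. To encode this order, fix numbers $b_{is}\in(0,1)$ with $b_{is}>b_{js}$ whenever $i\mathrel{\pi_s}j$, and call $a_{is}+b_{is}$ the \emph{score} of $i$ at $s$. From a candidate set $A$, the school chooses the $\min\{q_s,|A|\}$ students with the highest scores.

\subsection{Full-verification benchmark}

\emph{Fully verified DA} uses these scores and the submitted lists. In each round, every student not currently held applies to the best acceptable school that has not yet rejected her, if there is one. Each school chooses from its held students and new applicants, and rejects the rest. The run ends when nobody applies. Its \emph{path} is the sequence of applications, holdings, and rejections. Two facts are immediate from this description.
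\begin{enumerate}[label=(D\arabic*)]
\item A student's final assignment is never below $\varnothing$ on her list. She is rejected by every school she lists above that assignment, and applies to none below it.
\item If $s$ rejects $j$ in some round, then at the end of that round and of every later one, $s$ holds $q_s$ students who all outscore $j$.
\end{enumerate}

\section{When Is a Claim Pivotal?}\label{sec:local}

Fix a school $s$ with capacity $q=q_s$, a candidate set $A$, and the results of any earlier checks. Let $U\subseteq A$ be the students whose claims at $s$ are unresolved. Each $j\in U$ has two possible scores, a \emph{low score} $\ell_j=b_{js}$ and a \emph{high score} $h_j=c_{js}+b_{js}$. Every other student in $A$ is \emph{resolved}, and we write $\ell_j=h_j$ for her known score. No two students share a possible score. A \emph{completion} selects a possible score for each student.

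\begin{definition}
A student $i\in U$, or her claim, is \emph{pivotal} if the scores of her \emph{rivals} $A\setminus\{i\}$ can be selected so that the school's choice when she scores $h_i$ differs from its choice when she scores $\ell_i$.
\end{definition}

The following theorem and its proof do not use the particular form of the scores.

\begin{theorem}\label{thm:main}
Suppose each $j\in A$ has possible scores $\ell_j\le h_j$, and no two students share a possible score. A student $i$ with $\ell_i<h_i$ is pivotal if and only if
\begin{enumerate}[label=\textup{(\alph*)}]
\item some rival has a possible score in the interval $(\ell_i,h_i)$;
\item fewer than $q$ rivals $j$ have $\ell_j>h_i$; and
\item at least $q$ rivals $j$ have $h_j>\ell_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the rivals' scores, the chosen set is determined by whether it contains $i$, because the other seats go to the best rivals. So $i$ is pivotal exactly when the rivals' scores can be selected so that
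\begin{equation}\label{eq:cross}
\text{at least $q$ of them exceed $\ell_i$, and fewer than $q$ exceed $h_i$.}
\end{equation}
Any such selection has a score in $(\ell_i,h_i)$, and it visibly gives (b) and (c).

Conversely, let $k$ be a rival as in (a), and let $X$ and $Y$ be the sets of rivals counted in (b) and (c). Then $X\cup\{k\}\subseteq Y$ and $|X|<q\le|Y|$, so there is a set $T$ with
\[
X\cup\{k\}\subseteq T\subseteq Y,\qquad |T|=q.
\]
Give $k$ a score in $(\ell_i,h_i)$, the rest of $T$ their high scores, and all other rivals their low scores. All $q$ members of $T$ score above $\ell_i$, since $T\subseteq Y$. Only the $q-1$ members of $T\setminus\{k\}$ can score above $h_i$, since $X\subseteq T$. This is \eqref{eq:cross}.
\end{proof}

\citet{BEKP2026} state the test in the following notation. Let $L$ be the number of resolved students who outrank $i$ when her claim is valid. Let $\mathcal D$ be the set of resolved students who outrank her only when it is invalid. Put
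\[
J=\{j\in U\setminus\{i\}: i\mathrel{\pi_s}j\text{ and }c_{js}>c_{is}\},
\qquad
\Delta=|\mathcal D|+|U\setminus(\{i\}\cup J)|.
\]

\begin{corollary}[Proposition 3.3 of \citealp{BEKP2026}]\label{cor:counts}
In the tier model, $i\in U$ is pivotal if and only if
\[
\Delta\ge1,\qquad L<q,\qquad q\le L+\Delta+|J|.
\]
\end{corollary}

\begin{proof}
An unresolved rival $j$ has $\ell_j<1<h_i$ and $h_j>1>\ell_i$. She is therefore counted in (c) and not in (b). She misses the interval in (a) exactly when $\ell_j<\ell_i$ and $h_j>h_i$, that is, when $j\in J$. A resolved rival is counted in (a) if she is in $\mathcal D$, in (b) if she is counted by $L$, and in (c) in either case. Thus (a), (b), and (c) count $\Delta$, $L$, and $L+\Delta+|J|$ rivals.
\end{proof}

\begin{example}
Let $q=2$, and let $i$ have possible scores $\{0.5,1.5\}$. Rival~$1$ is resolved at $2.9$, and rival~$2$ has possible scores $\{0.3,2.3\}$. Conditions (b) and (c) hold but (a) fails. Indeed, $i$ is chosen exactly when rival~$2$'s claim is invalid, whatever happens to her own. Now add rival~$3$, with possible scores $\{0.7,2.7\}$. The proof takes $k=3$ and $T=\{1,3\}$, and gives the three rivals the scores $2.9$, $0.3$, and $0.7$. Then $i$ ranks second if her claim is valid and third if it is not.
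\end{example}

\subsection{Adaptive verification}

Call a procedure \emph{exact} if it checks claims one at a time, possibly adaptively, and returns the school's fully verified choice under every completion. \emph{Local selective verification} fixes an audit order and repeatedly checks the first claim in that order that is currently pivotal.

\begin{proposition}\label{prop:exact}
Once no pivotal claim remains, all remaining completions give the same choice. Hence any procedure that checks pivotal claims until none remains, and then returns this choice, is exact.
\end{proposition}

\begin{proof}
Any two completions are linked by changes of one score at a time, and with no pivotal claim no such change alters the choice. The procedure stops because each check shrinks $U$, and the true completion is among those that remain.
\end{proof}

\subsection{The audit order when claims are valid}

The \emph{reported-priority rule} is local selective verification in decreasing order of $h_j$, that is, by claimed tier and then by baseline priority. Let $\beta$ be the $(q+1)$st highest of the scores $h_j$, $j\in A$, with $\beta=-\infty$ if $|A|\le q$. Define
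\[
W=\{i\in U:\ell_i<\beta<h_i\}.
\]
At most $q$ high scores exceed $\beta$, so $|W|\le\min\{q,|U|\}$.

\begin{proposition}\label{prop:order}
Suppose every unresolved claim in $A$ is valid. Then every exact procedure checks all the claims in $W$, and the reported-priority rule checks exactly those claims.
\end{proposition}

\begin{proof}
If $|A|\le q$, then $W$ is empty and nobody is pivotal. Assume $|A|>q$.

A student $i\in W$ is chosen when all claims are valid. If her claim alone fails, the $q$ rivals with $h_j\ge\beta$ outscore her and she is rejected. So she is pivotal. A procedure that does not check her receives the same answers under these two completions, and cannot be exact.

It remains to show that the rule checks nobody outside $W$. A successful check changes no high score, so it preserves $\beta$ and only removes the checked student from $W$. It therefore suffices to consider the first student checked, say $i$. By (c), at least $q+1$ high scores exceed $\ell_i$, counting her own, so $\ell_i<\beta$. Suppose $h_i\le\beta$. Then the $q$ students with $h_j>\beta$ are rivals of $i$, and by (b) one of them has $\ell_j<h_i\le\beta$. This $j$ is in $W$, hence pivotal, and she precedes $i$ in the audit order. That is a contradiction, so $i\in W$.
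\end{proof}

With Proposition~\ref{prop:exact}, this gives both the optimality statement and the capacity bound of \citet[Proposition~3.11 and Corollary~3.14]{BEKP2026}.

\section{Selective Verification in Deferred Acceptance}\label{sec:da}

\emph{Selective-verification deferred acceptance} (SVDA) is DA in which every school decision is made by local selective verification. The results of checks are kept for later rounds.

\begin{corollary}\label{cor:path}
For all reports, true tiers, and audit orders, SVDA has the same path and final matching as fully verified DA.
\end{corollary}

\begin{proof}
If the two runs agree before some round, each school faces the same candidates in that round. By Proposition~\ref{prop:exact}, it makes the same choice. Induct on the round.
\end{proof}

\begin{corollary}\label{cor:global}
Fix the reports, and consider any procedure that starts with the same information as SVDA and outputs the fully verified DA path under every pattern of claim validity. If all claims are valid, it checks every claim that SVDA checks under the reported-priority rule.
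\end{corollary}

\begin{proof}
Suppose SVDA checks $i$'s claim when school $s$ faces $A$ in round $t$. Then $i\in W$ at that decision, so making this claim alone invalid changes the choice of $s$ from $A$. It therefore changes the fully verified path: either $s$ no longer faces $A$ in round $t$, or it chooses differently. A procedure that omits the check would output the same path in both cases.
\end{proof}

\section{Incentives}\label{sec:incentives}

A student reports \emph{truthfully} if she submits her true preferences and $c_{is}=\theta_{is}$ at every school. The case $|G|=1$ of the next theorem is Theorem~5.5 of \citet{BEKP2026}.

\begin{theorem}\label{thm:incentives}
Fix the true tiers, a nonempty set $G$ of students, and arbitrary reports by all other students. Under SVDA, no joint report of preferences and tiers by $G$ makes every member of $G$ strictly better off than when all of $G$ reports truthfully. In particular, truthful reporting is a weakly dominant strategy.
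\end{theorem}

\begin{proof}
By Corollary~\ref{cor:path}, we may compare two runs of fully verified DA. The \emph{truthful run} ends in a matching $\nu$, and the \emph{deviating run} in a matching $\mu$. Judge each student's outcomes by the list she submits in the truthful run. Let $B$ be the set of students who strictly prefer $\mu$ to $\nu$, and suppose that $G\subseteq B$. Students outside $B$ then have the same lists and scores in both runs. Every report yields the true tier or tier $0$, so no score is higher in the deviating run than in the truthful run.

By (D1), for each $j\in B$ the assignment $\mu(j)$ is a school that rejects $j$ in the truthful run. Let $t$ be the last round in which one of these rejections occurs. We count the members of $B$ held at the end of round $t$ of that run.

Take a school $s$ with some $j\in B\cap\mu(s)$. By (D2), it holds $q_s$ students who outscore $j$. Any such student $k\notin B$ belongs to $\mu(s)$. Indeed, she weakly prefers $s$ to $\nu(k)$ by (D1), and $\nu(k)$ to $\mu(k)$ because $k\notin B$. If $\mu(k)\ne s$, then in the deviating run $s$ rejects $k$ and finally holds $j$, although $k$ outscores $j$ there too. This contradicts (D2). The number of members of $B$ that $s$ holds is therefore at least
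\[
q_s-|\mu(s)\setminus B|\ \ge\ |\mu(s)\cap B|.
\]
Summing over these schools, all $|B|$ members of $B$ are held at the end of round $t$. But one of them was rejected in round $t$ and is held nowhere, a contradiction.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Scope of the analysis}

Theorem~\ref{thm:main} and Propositions~\ref{prop:exact} and~\ref{prop:order} use only two known possible scores per student, with no ties between students. They therefore also apply when a failed claim falls back to a known lower tier that need not be $0$. The counts in Corollary~\ref{cor:counts} are specific to demotion to tier $0$. We assume throughout that claims are checked separately and without error, and that each school has a single ranking for all its seats.

The minimality statements require all unresolved claims to be valid. Corollary~\ref{cor:global} concerns procedures that reproduce the DA path, and gives no lower bound for those that need only the final matching. Theorem~\ref{thm:incentives} excludes deviations that strictly benefit every deviator. It does not exclude those that help some deviators and leave others indifferent.

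\subsection{Conclusion}

A claim is pivotal when $q$ rivals can be placed above the claimant's low score with fewer than $q$ above her high score. One rival between the two scores, together with a $q$-element set between two nested sets, produces such a placement whenever one exists. This proves the characterization of \citet{BEKP2026} in full. Their audit-order and incentive results then follow from one threshold and one count.

\end{document}
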